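\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Variational quantum Gibbs state preparation with logarithmic truncation order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parameterized circuit can learn a Gibbs state by minimizing a loss built from the energy and the overlaps $\tr(\rho^2),\dots,\tr(\rho^{K+1})$. The available fidelity guarantees need an order $K$ that is polynomial in the dimension $d$. In this paper, we show that an order logarithmic in $d$ is enough, for every Hamiltonian and every temperature. Our loss replaces the Taylor polynomial of the logarithm by a multi-point Taylor polynomial. For a sufficiently expressive ansatz, its minimizers have infidelity $O(\ln^2 d/K^2)$, whereas uniform approximation of the entropy gives $O(d/K^2)$. We also prove that no function of the same measured quantities does better when $K\le d^{c}$, for an absolute constant $c>0$. In the range $\ln d\ll K\le d^{o(1)}$, the optimal worst-case relative entropy is $(1+o(1))\ln^2d/(6K^2)$. For $n$ qubits with energy fluctuations of size $O(\sqrt n)$, the optimal order at fixed accuracy drops to $\Theta(\sqrt n)$. The overlaps must be known to $\Theta(\ln^2d)$ bits in the worst case, and we show that no choice of order avoids this cost.
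\end{abstract}
\maketitle

\section{Introduction}

Thermal states are the input to many quantum algorithms. Besides describing matter in equilibrium, they are used in solvers for semidefinite programs~\cite{BS} and in the training of quantum Boltzmann machines~\cite{KW}. General methods for producing them~\cite{PW,CKBG} call for deep circuits, and this has motivated variational methods~\cite{WH,CLW,WLW}. These start from the fact that the Gibbs state $\rho_G=e^{-\beta H}/\tr(e^{-\beta H})$ minimizes the free energy $\mathcal F(\rho)=\tr(H\rho)-\beta^{-1}S(\rho)$, where $S(\rho)=-\tr(\rho\ln\rho)$.

The entropy is the term that cannot be measured directly. Wang, Li and Wang~\cite{WLW} replace it by its Taylor series up to order $K$, which involves only the overlaps $\tr(\rho^k)$ with $k\le K+1$. Their main theorem concerns an expressive ansatz and states of rank $r$. If $\rho_0$ minimizes the truncated loss to within $\epsilon$, it gives the fidelity bound
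\begin{equation}\label{eq:old}
F(\rho_0,\rho_G)\ge1-\sqrt{2\Big(\beta\epsilon+\frac{2r}{K+1}(1-\Delta)^{K+1}\Big)},
\end{equation}
where $\Delta\in(0,e^{-1})$ satisfies $-\Delta\ln\Delta<(1-\Delta)^{K+1}/(K+1)$. This condition forces $\Delta<1/(K+1)$ and hence $(1-\Delta)^{K+1}>1/4$. The bound is therefore vacuous unless $K\ge r$. A Gibbs state on $n$ qubits has rank $d=2^n$, so the largest overlap then involves exponentially many copies of the state.

Better polynomials help only quadratically. Wihler, Bessire and Stefanov~\cite[Proposition~3.1]{WBS} approximate $x\ln x$ on $[0,1]$ in degree $k$ with error at most $1/(2k(k+1))$, and this rate is optimal~\cite{WY}. Their polynomial is also used in recent work on optimal entropy estimation~\cite{CGW}. Inserting it into the argument of Ref.~\cite{WLW} gives a truncation error $O(r/K^2)$. This is the best guarantee for general Hamiltonians that we know how to extract from the literature, and it still needs $K\gtrsim\sqrt r$. At the lowest order, Giudice et al.~\cite{GCCB} argue that the R\'enyi-2 free energy reproduces local observables of large systems, which is a weaker requirement than high fidelity. Other methods leave this setting. They restrict the ansatz so that its entropy is that of a classical distribution~\cite{Verdon,Consiglio}, measure $\tr(\rho e^{-\beta H})$~\cite{Warren}, or query the preparation circuit coherently~\cite{CLW,Huang}.

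In this paper, we reduce the order exponentially while measuring the same quantities as Ref.~\cite{WLW}. The observation behind this is that the variational principle does not need the entropy to be approximated on all states. It needs a \emph{lower bound} on the entropy that is tight on \emph{one} state near $\rho_G$. A polynomial of degree $K$ can lie above the logarithm and touch it at $\lceil K/2\rceil$ arbitrary points. Also, every Gibbs state is close to a state with $O(\ln d)$ distinct eigenvalues. Together these facts give
\begin{equation}\label{eq:new}
F(\rho_0,\rho_G)^2\ge\exp\Big(-\beta\epsilon-\frac{\ln^2(dK^2)+24}{6(K-2)^2}\Big)
\end{equation}
for an expressive ansatz. For example, on $50$ qubits and with $\epsilon=0$, order $K=131$ guarantees a fidelity above $0.99$ for every $H$ and $\beta$.

We then show that Eq.~\eqref{eq:new} is optimal. The lower bound covers every function of the energy and the overlaps, including nonlinear functions tailored to $H$. In relative entropy, even the constant $1/6$ is sharp. These results concern the truncation order and the precision. They do not yield an efficient algorithm, as we explain in Sec.~\ref{sec:disc}.

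Several of our tools are classical. One-sided Hermite interpolation underlies the Gauss quadrature bounds for traces of matrix functions~\cite{GM}. Entropy bounds from the lowest overlaps appear in Refs.~\cite{Zyc,Smith}. Randomly shifted and nonuniform grids come from quantization theory~\cite{GN}, and rounded energies were used for thermal states in Ref.~\cite{RWW}. One lemma in the lower bound adapts an argument of Parissis~\cite{Parissis}.

\textbf{Organization.} Section~\ref{sec:main} contains the algorithm, its error analysis and the lower bounds. Section~\ref{sec:ex} treats three examples, and Sec.~\ref{sec:disc} discusses limitations. The longer proofs are in the Appendix.

\section{Main results}\label{sec:main}

Throughout, $H$ acts on $\mathbb C^d$, with eigenvalues $E_1\le\dots\le E_d$ and orthonormal eigenvectors $|1\rangle,\dots,|d\rangle$. The eigenvalues of $\rho_G$ are $p_1\ge\dots\ge p_d>0$, and $w_r=p_1+\dots+p_r$. We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity and $S(\rho\|\sigma)$ for the relative entropy. We use the standard relations
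\begin{equation}\label{eq:standard}
S(\rho\|\rho_G)=\beta\big(\mathcal F(\rho)-\mathcal F(\rho_G)\big),\qquad -2\ln F(\rho,\sigma)\le S(\rho\|\sigma).
\end{equation}
The second is the monotonicity of the sandwiched R\'enyi divergence between the orders $1/2$ and $1$~\cite{ML}.

\subsection{Hybrid algorithm with a multi-point Taylor polynomial}

Fix an order $K$, put $m=\lceil K/2\rceil$, and choose \emph{nodes} $\bm x=(x_1,\dots,x_m)\in(0,1]^m$. Let $z_0,\dots,z_K$ be the list containing each $x_j$ twice, followed by the number $1$ if $K$ is even. Let $P_{\bm x}$ be the polynomial of degree at most $K$ that interpolates $\ln x$ at $z_0,\dots,z_K$, with repeated points understood in the Hermite sense. Write $-P_{\bm x}(x)=\sum_jC_j(\bm x)x^j$ and define
\begin{equation}\label{eq:Sx}
S_{\bm x}(\rho)=-\tr\big(\rho P_{\bm x}(\rho)\big)=\sum_{j=0}^KC_j(\bm x)\tr(\rho^{j+1}).
\end{equation}
Two known choices are special cases. For $\bm x=(1,\dots,1)$, this is the truncated entropy of Ref.~\cite{WLW}. For $K=1$, its maximum over $\bm x$ is the R\'enyi entropy $-\ln\tr(\rho^2)$ used in Ref.~\cite{GCCB}.

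Let $\rho(\bm\theta)$ be the state that a parameterized circuit leaves on the system after its ancillas are discarded. The algorithm repeats the following steps.
\begin{enumerate}
\item Measure $\tr(H\rho(\bm\theta))$, and measure $\tr(\rho(\bm\theta)^k)$ for $2\le k\le K+1$ by generalized swap tests~\cite{Ekert,YS}.
\item Combine the results with the classically computed coefficients $C_j(\bm x)$ to obtain the loss in Eq.~\eqref{eq:loss}.
\item Update $\bm\theta$ and $\bm x$ with a classical optimizer.
\end{enumerate}
The nodes enter only the classical steps, so the quantum circuits are those of Ref.~\cite{WLW}.

\subsection{Performance analysis}

\paragraph{Loss function.}
We minimize
\begin{equation}\label{eq:loss}
\mathcal F_K(\bm\theta,\bm x)=\tr(H\rho(\bm\theta))-\beta^{-1}S_{\bm x}(\rho(\bm\theta))
\end{equation}
over all $\bm\theta$ and over $\bm x$ in a set $\mathcal X$. Unless we say otherwise, $\mathcal X=(0,1]^m$. As in Ref.~\cite{WLW}, we assume that the optimizer returns a point with
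\begin{equation}\label{eq:opt}
\mathcal F_K(\bm\theta_0,\bm x_0)\le\inf_{\bm\theta,\ \bm x\in\mathcal X}\mathcal F_K(\bm\theta,\bm x)+\epsilon,
\end{equation}
and we write $\rho_0=\rho(\bm\theta_0)$ for the output.

Call the ansatz \emph{$r$-expressive} if it can prepare every state of the form $\sum_{i\le r}\sigma_i\proj i$. A universal circuit with $\lceil\log_2r\rceil$ ancilla qubits has this property. Each proof below uses only one such state, a rounded version of $\rho_G$.

\paragraph{Error analysis.}
Our main guarantee is the following.

\begin{theorem}\label{th:main}
Let $H$ and $\beta>0$ be arbitrary, let $K\ge3$ and $1\le r\le d$, and let the ansatz be $r$-expressive. Then every output satisfying Eq.~\eqref{eq:opt} obeys
\begin{equation}\label{eq:main}
S(\rho_0\|\rho_G)\le\beta\epsilon-\ln w_r+\delta_K(r),\qquad
\delta_K(r)=\frac{\ln^2(rK^2)+24}{6(K-2)^2},
\end{equation}
and therefore $F(\rho_0,\rho_G)^2\ge w_r\,e^{-\beta\epsilon-\delta_K(r)}$. If $p_1,\dots,p_r$ take at most $m$ distinct values, then $\delta_K(r)$ can be replaced by $0$.
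\end{theorem}

The case $r=d$ is Eq.~\eqref{eq:new}. The truncation error vanishes for $K\ge2r-1$, so it is $O(\ln^2r/K^2)$ for all $K\ge3$. The factor $w_r$ is the price of a small ancilla register and cannot be avoided. Indeed, Eq.~\eqref{eq:align} in the Appendix and the Cauchy--Schwarz inequality give $F(\rho,\rho_G)^2\le w_r$ for every state of rank at most $r$.

The proof has three steps. We first show that $S_{\bm x}$ never overestimates the entropy.

\begin{lemma}\label{le:interp}
For every state $\rho$ and all nodes $\bm x$, we have $S_{\bm x}(\rho)\le S(\rho)$. Equality holds if each nonzero eigenvalue of $\rho$ is a node. If the nodes are the zeros of the Chebyshev polynomial $T_m(1-2x)$, then $S(\rho)-S_{\bm x}(\rho)\le2\rank(\rho)/K^2$.
\end{lemma}

\begin{proof}
We claim that, for $x>0$,
\begin{equation}\label{eq:rem}
P_{\bm x}(x)=\ln x+\int_0^\infty\frac{R_t(x)}{x+t}\,dt,\qquad R_t(x)=\prod_{l=0}^K\frac{z_l-x}{z_l+t}.
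\end{equation}
The right-hand side equals $\int_0^\infty\big[\frac1{1+t}-\frac{1-R_t(x)}{x+t}\big]dt$. Since $R_t(-t)=1$, this is a polynomial in $x$ of degree at most $K$. It differs from $\ln x$ by $\prod_l(z_l-x)$ times a smooth function, so it is the Hermite interpolant.

On $(0,1]$ we have $R_t(x)\ge0$, because its factors come in equal pairs, apart from one factor $(1-x)/(1+t)$ when $K$ is even. Hence $P_{\bm x}(x)\ge\ln x$, with equality at the nodes. Multiplying by $x$ and summing over the nonzero eigenvalues proves the first two claims.

For the Chebyshev nodes and $0<x\le1$,
\[
R_t(x)\le\frac{T_m(1-2x)^2}{T_m(1+2t)^2}\le\frac1{(1+2m^2t)^{2}},
\]
since $T_m$ is convex on $[1,\infty)$ with $T_m(1)=1$ and $T_m'(1)=m^2$. Equation~\eqref{eq:rem} then gives $x(P_{\bm x}(x)-\ln x)\le1/(2m^2)\le2/K^2$.
\end{proof}

Because the error has one sign, it only has to be controlled at a comparison state of our choice.

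\begin{lemma}\label{le:compare}
If the ansatz can prepare $\sigma$, then for every $\bm x\in\mathcal X$,
\[
S(\rho_0\|\rho_G)\le\beta\epsilon+S(\sigma\|\rho_G)+S(\sigma)-S_{\bm x}(\sigma).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{le:interp} and Eq.~\eqref{eq:opt} give
$\mathcal F(\rho_0)\le\mathcal F_K(\bm\theta_0,\bm x_0)\le\epsilon+\mathcal F(\sigma)+\beta^{-1}(S(\sigma)-S_{\bm x}(\sigma))$.
Subtract $\mathcal F(\rho_G)$ and use Eq.~\eqref{eq:standard}.
\end{proof}

Suppose for a moment that we know only that the ansatz contains $\rho_G$ itself. The Chebyshev nodes then give $S(\rho_0\|\rho_G)\le\beta\epsilon+2d/K^2$, so our loss retains the rate of uniform approximation. The exponential gain comes from a better comparison state, which we construct in Appendix~\ref{app:round}.

\begin{lemma}\label{le:round}
For $K\ge3$ there are a number $s\in[1/r,1]$ and a state $\sigma=\sum_{i\le r}\sigma_i\proj i$ such that $S(\sigma\|\rho_G)\le-\ln w_r+\delta_K(r)$ and every nonzero $\sigma_i$ is one of the numbers
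\begin{equation}\label{eq:geom}
x_j(s)=s\,(rm^2)^{-(j-1)/(m-1)},\qquad j=1,\dots,m.
\end{equation}
\end{lemma}

Apply Lemma~\ref{le:compare} with this $\sigma$ and $\bm x=\bm x(s)$. Lemma~\ref{le:interp} gives $S_{\bm x}(\sigma)=S(\sigma)$, and Eq.~\eqref{eq:main} follows. If $p_1,\dots,p_r$ take at most $m$ values, use $\sigma_i=p_i/w_r$ instead, with its distinct values as nodes. The fidelity bound follows from Eq.~\eqref{eq:standard}. This proves Theorem~\ref{th:main}.

In many-body systems, most of the Gibbs weight usually lies in a narrow window of energies. The dimension can then be replaced by the width of that window, which we measure by
\begin{equation}
v=\beta\min_{E\in\mathbb R}\big[\tr\big(\rho_G(H-E)^4\big)\big]^{1/4}.
\end{equation}

\begin{theorem}\label{th:fluct}
If the ansatz is $d$-expressive and $K\ge8\pi v$, then
\[
-2\ln F(\rho_0,\rho_G)\le S(\rho_0\|\rho_G)\le\beta\epsilon+\frac{32\pi^2v^2}{K^2}.
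\]
\end{theorem}

The proof is in Appendix~\ref{app:fluct}. The loss is the same as in Theorem~\ref{th:main} and does not depend on $v$.

\paragraph{Coefficients and precision.}
The proof of Theorem~\ref{th:main} uses only the one-parameter family of nodes in Eq.~\eqref{eq:geom}. A logarithmic order survives even when no node is trained, so that the coefficients are fixed numbers independent of $H$ and $\beta$.

\begin{proposition}\label{pr:fixed}
Let $Q\ge2$ be a power of two, and let $K\ge4Q\lceil\log_2(2rQ)\rceil$. There is an explicit $\bm x$, depending only on $r$, $Q$ and $K$, such that for $\mathcal X=\{\bm x\}$ and any $r$-expressive ansatz,
\[
F(\rho_0,\rho_G)^2\ge\frac{Q-1}{Q+1}\,w_r\,e^{-\beta\epsilon}.
\]
\end{proposition}

We can also quantify the effect of inexact overlaps and an inexact ansatz.

\begin{proposition}\label{pr:prec}
Let $K\ge3$, $\mathcal X=\{\bm x(s):1/r\le s\le1\}$ and $A=3(2r^2m^2)^K$. Then $\sum_j|C_j(\bm x)|\le A$ on $\mathcal X$. Suppose that the loss in Eq.~\eqref{eq:opt} is computed from overlaps with additive errors at most $\xi$. Suppose also that the ansatz contains a state within $\xi$, in trace norm, of the state $\sigma$ of Lemma~\ref{le:round}. Then Eq.~\eqref{eq:main} holds with the additional term $\xi\,[\beta\|H\|+(K+3)A]$.
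\end{proposition}

Both propositions are proved in Appendix~\ref{app:coef}. In summary, for $r=d$ and $\beta\epsilon\le\delta$, an infidelity $\delta\ge1/d$ is reached with order $O(\ln d/\sqrt\delta)$ and with overlaps known to $O(\ln^2d/\sqrt\delta)$ binary places.

\subsection{Optimality of the order and the precision}

Call $\rho'$ a \emph{$K$-twin} of $\rho$ if $\tr(H\rho')=\tr(H\rho)$ and $\tr(\rho'^k)=\tr(\rho^k)$ for all $k\le K+1$. Any loss computed from these quantities takes the same value on twins. This remains true if the loss is nonlinear, depends on $H$ and $\beta$, or has further classical parameters. With a universal ansatz, every twin of an $\epsilon$-minimizer is thus an $\epsilon$-minimizer. The next theorem shows that, for suitable $H$, \emph{every} state has a twin that is far from $\rho_G$.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following properties.
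\begin{enumerate}
\item[(a)] Let $\beta H=\sum_{i=1}^d(\ln i)\proj i$ and $2\le2K\le d^{c}$. Every state $\rho$ has a $K$-twin $\rho'$ with
\[
1-F(\rho',\rho_G)\ge c\min\Big\{1,\frac{\ln^2d}{K^2}\Big\}
\quad\text{and}\quad
|\tr(\rho'^k)-\tr(\rho^k)|\le d^{-K/4}\ \text{ for all integers }k\ge1 .
\]
\item[(b)] For the same $H$, let $d\to\infty$ with $K/\ln d\to\infty$ and $\ln K/\ln d\to0$. Every state has a $K$-twin $\rho'$ with
\[
S(\rho'\|\rho_G)\ge(1-o(1))\frac{\ln^2d}{6K^2},
\]
where the $o(1)$ term does not depend on the state.
\item[(c)] For even $n$, let $\beta H=\sum_{j=1}^{n/2}(N_j+2^{-j}N_{n/2+j})$ on $n$ qubits, where $N_j=(I-Z_j)/2$. Then $v=O(\sqrt n)$. If $K\ge1$ and $\ln(2K)\le c\sqrt n$, every state has a $K$-twin $\rho'$ with $1-F(\rho',\rho_G)\ge c\min\{1,n/K^2\}$.
\end{enumerate}
\end{theorem}

Part (b) matches $\delta_K(d)$ including its constant, and part (c) matches Theorem~\ref{th:fluct} up to a constant factor. To interpret part (a), let $d$ be large, let $d^{-c}\le\delta<c$, and take $K=\lfloor\frac12\sqrt{c/\delta}\,\ln d\rfloor$. Then no loss of order $K$ guarantees infidelity $\delta$. Moreover, the overlaps of \emph{all} orders cannot guarantee it if they are known only to within $d^{-K/4}$. Hence order $\Theta(\ln d/\sqrt\delta)$ and $\Theta(\ln^2d/\sqrt\delta)$ binary places are both optimal, and our loss attains the two simultaneously.

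We construct the twin by lowering the energy at fixed overlaps. The resulting eigenvalues satisfy $q(\lambda_i)=\ln p_i$ for a polynomial $q$ of degree at most $K$. To have $\lambda_i\approx p_i$ over a range of energies, $q$ should follow the logarithm, so $xq'(x)$ should stay bounded. The following lemma, applied to $u(x)=xq'(x)$, shows that this can happen only for a set of values of $\ln p_i$ of measure $O(\ln(2K))$.

\begin{lemma}\label{le:poly}
Let $K\ge1$, and let $u$ be a real polynomial of degree at most $K$ with $u(0)=0$. For every $M>0$,
\[
\int_{\{x>0:\ |u(x)|\le M\}}|u(x)|\,\frac{dx}x\le155\,M\ln(2K).
\]
\end{lemma}

Outside that set, the eigenvalues gather in about $K/2$ clusters. The twin therefore suffers the same rounding error as the state in Lemma~\ref{le:round}. The next lemma makes this precise. Intervals in it may be single points, and $|\Omega|$ denotes Lebesgue measure.

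\begin{lemma}\label{le:twin}
Let $K\ge1$ and $1\le J\le d$ be integers, and let $M\ge2$. Suppose that $\Lambda>0$ and $b\ge0$ satisfy
\begin{equation}\label{eq:spread}
\sum_{i:\ \ln p_i\in\Omega}p_i\le\frac{|\Omega|+b}\Lambda
\end{equation}
for every union $\Omega$ of at most $6K$ intervals. Let
\[
\tau=w_J+\frac{155M\ln(2K)+b}\Lambda,\qquad
0<\eta\le(1-\tau)\Big(1-\frac1M\Big)\frac\Lambda{K+3}.
\]
Then every state $\rho$ with $\tr(H\rho)\le\tr(H)/d$ has a $K$-twin $\rho'$ such that $|\tr(\rho'^k)-\tr(\rho^k)|\le J^{-K}$ for all integers $k\ge1$, and
\begin{equation}\label{eq:twin}
S(\rho'\|\rho_G)\ge(1-\tau)e^{-\eta}\frac{\eta^2}6,\qquad
1-F(\rho',\rho_G)\ge(1-\tau)e^{-\eta}\frac{\eta^2}{24}.
\end{equation}
\end{lemma}

The two lemmas and Theorem~\ref{th:lower} are proved in Appendices~\ref{app:poly}--\ref{app:lower}.

\section{Examples}\label{sec:ex}

We now apply the bounds to the two chains simulated in Ref.~\cite{WLW}. A third example shows that the Taylor loss itself needs a large order, however it is analyzed.

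\subsection{Ising chain}

Let $H=-\sum_{i=1}^LZ_iZ_{i+1}$ on a ring of $L$ qubits.

\begin{proposition}
If $K\ge2\lfloor L/2\rfloor+1$ and the ansatz can prepare $\rho_G$, then $F(\rho_0,\rho_G)^2\ge e^{-\beta\epsilon}$ at every temperature.
\end{proposition}

\begin{proof}
The energy is determined by the number of domain walls, which is even. So $\rho_G$ has at most $\lfloor L/2\rfloor+1\le m$ distinct eigenvalues. Take them as nodes and put $\sigma=\rho_G$ in Lemma~\ref{le:compare}.
\end{proof}

For the five-site chain of Ref.~\cite{WLW}, order $5$ thus has no truncation error.

\subsection{XY chain}

Let $H=-\sum_{i=1}^L(X_iX_{i+1}+Y_iY_{i+1})$ on a ring of $L\ge3$ qubits.

\begin{proposition}
At fixed $\beta$ we have $v=O(\sqrt L)$. Hence, for a $d$-expressive ansatz and $\beta\epsilon\le\delta\le1$, order $O(\sqrt{L/\delta})$ gives infidelity at most $\delta$.
\end{proposition}

\begin{proof}
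Removing one bond, of norm $2$, leaves an open chain $H'$. This is a system of $L$ free fermion modes with energies in $[-4,4]$~\cite{LSM}. The modes are independent in the Gibbs state of $H'$. If $E$ is the mean energy of that state, Hoeffding's lemma bounds the mean of $e^{t(H'-E)}$ by $e^{2Lt^2}$.

Restoring the bond changes $\ln\tr(e^{-aH'})$ by at most $2|a|$ for real $a$. Using this at $a=\beta$ and $a=\beta-t$, with $t=\pm L^{-1/2}$, gives $\tr(\rho_Ge^{t(H-E)})\le e^{4\beta+4}$. Since $x^4\le24\cosh x$, we obtain $v^4\le24e^{4\beta+4}\beta^4L^2$. Now apply Theorem~\ref{th:fluct}.
\end{proof}

\subsection{A degenerate excited level}

Let $E_1=0$ and $E_2=\dots=E_d=\beta^{-1}\ln(d-1)$, so that $p_1=1/2$. By Theorem~\ref{th:main}, our loss has no truncation error at $K=3$.

\begin{proposition}
If $1\le K<(d-1)/e^2$, the only minimizer of the Taylor loss over all states is $\proj1$. Its fidelity with $\rho_G$ is $1/\sqrt2$.
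\end{proposition}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\rho$. The Taylor entropy is $\sum_i\lambda_i\sum_{k=1}^K(1-\lambda_i)^k/k$. The term $i=1$ is at most $-\lambda_1\ln\lambda_1\le1-\lambda_1$. The other terms add up to at most $(1-\lambda_1)(1+\ln K)$. Also, $\beta\tr(H\rho)\ge(1-\lambda_1)\ln(d-1)$. So $\beta$ times the loss is at least $(1-\lambda_1)[\ln(d-1)-2-\ln K]\ge0$. It vanishes only for a pure state of zero energy.
\end{proof}

The output here has rank one. So the parameter $r$ in Eq.~\eqref{eq:old} has to be read as a bound on the rank of the target as well as that of the output.

\section{Discussions}\label{sec:disc}

We have determined the order that a loss built from the energy and the overlaps needs in order to single out the Gibbs state. At fixed small infidelity on $n$ qubits, it is $\Theta(n)$ over all Hamiltonians, and $\Theta(\sqrt n)$ over those with $v=O(\sqrt n)$. Uniform polynomial approximation of the entropy gives a guarantee only at order $2^{\Omega(n)}$.

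Three limitations should be stated. First, the ansatz must contain a rounded Gibbs state, to the accuracy given in Proposition~\ref{pr:prec}. For an ansatz that is known only to contain $\rho_G$, our general bound is $\beta\epsilon+2d/K^2$. Second, like Eq.~\eqref{eq:old}, our bounds concern approximate global minimizers. The loss need not be convex, and we make no claim about finding them. Third, sampling each overlap to the accuracy of Proposition~\ref{pr:prec} takes $\exp(O(n^2))$ repetitions at fixed infidelity. Theorem~\ref{th:lower}(a) shows that this accuracy is needed in the worst case by any method that sees the state only through its energy and additive estimates of its overlaps. However, entropy estimators that use other measurements have a cost polynomial in $d$~\cite{CGW,Huang}. Our gain is in the number of copies that enter one circuit. It would be interesting to find further observables that lower the total cost while keeping this number small.

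\begin{thebibliography}{99}
\bibitem{BS} F. G. S. L. Brand\~ao and K. M. Svore, Quantum speed-ups for solving semidefinite programs, in Proc. FOCS (2017).
\bibitem{KW} M. Kieferov\'a and N. Wiebe, Tomography and generative training with quantum Boltzmann machines, Phys. Rev. A \textbf{96}, 062327 (2017).
\bibitem{PW} D. Poulin and P. Wocjan, Sampling from the thermal quantum Gibbs state and evaluating partition functions with a quantum computer, Phys. Rev. Lett. \textbf{103}, 220502 (2009).
\bibitem{CKBG} C.-F. Chen, M. J. Kastoryano, F. G. S. L. Brand\~ao, and A. Gily\'en, Quantum thermal state preparation, arXiv:2303.18224.
\bibitem{WH} J. Wu and T. H. Hsieh, Variational thermal quantum simulation via thermofield double states, Phys. Rev. Lett. \textbf{123}, 220502 (2019).
\bibitem{CLW} A. N. Chowdhury, G. H. Low, and N. Wiebe, A variational quantum algorithm for preparing quantum Gibbs states, arXiv:2002.00055.
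\bibitem{WLW} Y. Wang, G. Li, and X. Wang, Variational quantum Gibbs state preparation with a truncated Taylor series, Phys. Rev. Applied \textbf{16}, 054035 (2021), arXiv:2005.08797.
\bibitem{WBS} T. P. Wihler, B. Bessire, and A. Stefanov, Computing the entropy of a large matrix, arXiv:1209.2575.
\bibitem{WY} Y. Wu and P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans. Inf. Theory \textbf{62}, 3702 (2016).
\bibitem{CGW} Z. Chen, M. Gao, and Q. Wang, Optimal von Neumann entropy estimation, arXiv:2608.11151.
\bibitem{GCCB} G. Giudice, A. \c{C}akan, J. I. Cirac, and M. C. Ba\~nuls, R\'enyi free energy and variational approximations to thermal states, arXiv:2012.12848.
\bibitem{Verdon} G. Verdon et al., Quantum Hamiltonian-based models and the variational quantum thermalizer algorithm, arXiv:1910.02071.
\bibitem{Consiglio} M. Consiglio et al., Variational Gibbs state preparation on NISQ devices, arXiv:2303.11276.
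\bibitem{Warren} A. Warren et al., Adaptive variational algorithms for quantum Gibbs state preparation, arXiv:2203.12757.
\bibitem{Huang} J. Huang, C. Li, L.-F. Zhang, Y. Wu, and Y. Zhang, Breaking the multiplicative overhead in quantum entropy estimation, arXiv:2609.40179.
\bibitem{GM} G. H. Golub and G. Meurant, \emph{Matrices, Moments and Quadrature with Applications} (Princeton University Press, 2010).
\bibitem{Zyc} K. \.Zyczkowski, R\'enyi extrapolation of Shannon entropy, Open Syst. Inf. Dyn. \textbf{10}, 297 (2003).
\bibitem{Smith} G. Smith, J. A. Smolin, X. Yuan, Q. Zhao, D. Girolami, and X. Ma, Quantifying coherence and entanglement via simple measurements, arXiv:1707.09928.
\bibitem{GN} R. M. Gray and D. L. Neuhoff, Quantization, IEEE Trans. Inf. Theory \textbf{44}, 2325 (1998).
\bibitem{RWW} P. Rall, C. Wang, and P. Wocjan, Thermal state preparation via rounding promises, arXiv:2210.01670.
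\bibitem{Parissis} I. R. Parissis, A sharp bound for the Stein--Wainger oscillatory integral, arXiv:0709.1466.
\bibitem{ML} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, On quantum R\'enyi entropies: a new generalization and some properties, J. Math. Phys. \textbf{54}, 122203 (2013).
\bibitem{Ekert} A. K. Ekert et al., Direct estimations of linear and nonlinear functionals of a quantum state, Phys. Rev. Lett. \textbf{88}, 217901 (2002).
\bibitem{YS} J. Yirka and Y. Suba\c{s}\i, Qubit-efficient entanglement spectroscopy using qubit resets, Quantum \textbf{5}, 535 (2021).
\bibitem{LSM} E. Lieb, T. Schultz, and D. Mattis, Two soluble models of an antiferromagnetic chain, Ann. Phys. \textbf{16}, 407 (1961).
\end{thebibliography}

\appendix
\section{Technical details}

We use the function
\[
\psi(y)=ye^y-e^y+1=\int_0^yte^t\,dt,\qquad\psi(-\infty)=1 .
\]
We also use von Neumann's trace inequality $|\tr(AB)|\le\sum_is_i(A)s_i(B)$, where the singular values are in decreasing order. For a state $\rho$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, it gives
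\begin{equation}\label{eq:align}
\tr(H\rho)\ge\sum_i\lambda_iE_i,\qquad
S(\rho\|\rho_G)\ge\sum_i\lambda_i\ln\frac{\lambda_i}{p_i},\qquad
F(\rho,\rho_G)\le\sum_i\sqrt{\lambda_ip_i}.
\end{equation}
For the first bound, apply it to $\rho$ and $E_dI-H$. The second follows from the first. For the third, write the fidelity as the maximum of $|\tr(U\sqrt\rho\sqrt{\rho_G})|$ over unitaries $U$.

\subsection{Supplementary proof for Lemma~\ref{le:round}}\label{app:round}

\begin{proof}
Since $K\ge3$, we have $m\ge2$. Let $\mathcal I=\{i\le r:p_i\ge p_1/(rm^2)\}$ and $w=\sum_{i\in\mathcal I}p_i$. The other indices $i\le r$ have total weight at most $p_1/m^2$, so $w\ge w_r(1-m^{-2})$.

Put $h=\ln(rm^2)/(m-1)$, and draw $a$ uniformly from $[0,h)$. For $i\in\mathcal I$, let $y_i\in[-h/2,h/2)$ be the number with $\ln p_i+y_i\in a+h\mathbb Z$. Each $y_i$ is uniform on that interval. Define
\[
W=\sum_{i\in\mathcal I}p_ie^{y_i},\qquad\sigma=\frac1W\sum_{i\in\mathcal I}p_ie^{y_i}\proj i .
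\]
The numbers $\ln p_i$ with $i\in\mathcal I$ lie in an interval of length $(m-1)h$. After rounding, any two of them differ by a multiple of $h$ that is smaller than $mh$ in absolute value. The nonzero eigenvalues of $\sigma$ therefore have the form~\eqref{eq:geom}, with $s=\max_i\sigma_i\in[1/r,1]$.

We have $W\,S(\sigma\|\rho_G)=\sum_{i\in\mathcal I}p_iy_ie^{y_i}-W\ln W$. With $z=h/2$,
\[
\Ex W=w\,\frac{\sinh z}z,\qquad\Ex\sum_{i\in\mathcal I}p_iy_ie^{y_i}=(z\coth z-1)\,\Ex W .
\]
Jensen's inequality gives $\Ex[W\ln W]\ge\Ex W\ln\Ex W$. Hence, for some value of $a$,
\[
S(\sigma\|\rho_G)\le\frac{\Ex[W\,S(\sigma\|\rho_G)]}{\Ex W}\le-\ln w+z\coth z-1-\ln\frac{\sinh z}z .
\]
Let $t_k=z^2/(\pi k)^2$. The product formula $\sinh z/z=\prod_{k\ge1}(1+t_k)$ and the bound $\ln(1+t)\ge t/(1+t)$ give
\[
z\coth z-1-\ln\frac{\sinh z}z=\sum_{k\ge1}\Big[\frac{2t_k}{1+t_k}-\ln(1+t_k)\Big]\le\sum_{k\ge1}t_k=\frac{h^2}{24}.
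\]
Since $-\ln(1-m^{-2})\le(m-1)^{-2}$, we obtain
\[
S(\sigma\|\rho_G)\le-\ln w_r+\frac{\ln^2(rm^2)+24}{24(m-1)^2}.
\]
Finally, use $m\le K$ and $m-1\ge(K-2)/2$.
\end{proof}

\subsection{Supplementary proof for Theorem~\ref{th:fluct}}\label{app:fluct}

\begin{proof}
By Lemmas~\ref{le:interp} and~\ref{le:compare}, it suffices to find a diagonal state $\sigma$ with at most $m$ distinct nonzero eigenvalues and $S(\sigma\|\rho_G)\le32\pi^2v^2/K^2$. If $v=0$, take $\sigma=\rho_G=I/d$. Otherwise, let $E$ attain the minimum in the definition of $v$ and put $a_i=\beta(E_i-E)/v$. Then $\sum_ip_ia_i^4=1$.

Let $N=\lceil m/2\rceil\ge K/4$. Round $\arctan a_i$ toward zero to a multiple of $\pi/(2N)$, and let $\hat a_i$ be the tangent of the result. The $\hat a_i$ take at most $2N-1\le m$ values. By the mean value theorem, $|a_i-\hat a_i|\le\pi(1+a_i^2)/(2N)$. With $y_i=v(a_i-\hat a_i)$, we get
\[
\gamma:=\sum_ip_iy_i^2\le\frac{\pi^2v^2}{4N^2}\sum_ip_i(1+a_i^2)^2\le\frac{\pi^2v^2}{N^2}\le\frac{16\pi^2v^2}{K^2}\le\frac14 .
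\]
Put $W=\sum_{y_i\le1}p_ie^{y_i}$ and $\sigma=W^{-1}\sum_{y_i\le1}p_ie^{y_i}\proj i$. Since $p_ie^{y_i}$ is proportional to $e^{-v\hat a_i}$, the state $\sigma$ has at most $m$ distinct nonzero eigenvalues.

The inequality $e^y\mathbf 1_{y\le1}\ge1-|y|$ gives $W\ge1-\sqrt\gamma\ge1/2$. For $y\le1$ we have $\psi(y)=y^2\int_0^1te^{ty}dt\le y^2$. Using also $-W\ln W\le1-W$, we find
\[
W\,S(\sigma\|\rho_G)=\sum_{y_i\le1}p_iy_ie^{y_i}-W\ln W\le\sum_{y_i\le1}p_i\psi(y_i)+\sum_{y_i>1}p_i\le\gamma .
\]
Thus $S(\sigma\|\rho_G)\le2\gamma\le32\pi^2v^2/K^2$.
\end{proof}

\subsection{Supplementary proofs for Propositions~\ref{pr:fixed} and~\ref{pr:prec}}\label{app:coef}

\begin{proof}[Proof of Proposition~\ref{pr:fixed}]
Take as nodes all numbers $ku\le1$, where $k\in\{1,\dots,2Q\}$ and $u$ is an integer power of two in $(1/(2rQ^2),1/Q]$. There are at most $2Q\lceil\log_2(2rQ)\rceil\le m$ of them. Set any remaining nodes to $1$.

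Keep the indices $i\le r$ with $p_i\ge w_r/(rQ)$. Their total weight $w$ lies in $[w_r(1-1/Q),w_r]$. The numbers $q_i=p_i/w$ therefore lie in $[1/(rQ),1]$ and sum to $1$. Let $u_i$ be the power of two with $Qu_i\le q_i<2Qu_i$. It lies in the range above and is nonincreasing in $i$. Let $\hat q_i=u_i\lceil q_i/u_i\rceil$, so that $q_i\le\hat q_i\le(1+1/Q)q_i$ and $\hat q_i\le2Qu_i$.

Let $j$ be the first index with $\hat q_1+\dots+\hat q_j\ge1$. Put $\sigma_i=\hat q_i$ for $i<j$, put $\sigma_j=1-\sum_{i<j}\hat q_i$, and put $\sigma_i=0$ for $i>j$. The number $1$ and all $u_i$ with $i<j$ are integer multiples of $u_j$. Hence $\sigma_j\in(0,\hat q_j]$ is a multiple of $u_j$, and every nonzero $\sigma_i$ is a node.

Moreover, $\sigma_i\le\frac{Q+1}{Q-1}\,p_i/w_r$ for all $i$. So $S(\sigma\|\rho_G)\le\ln\frac{Q+1}{Q-1}-\ln w_r$. Lemmas~\ref{le:interp} and~\ref{le:compare} and Eq.~\eqref{eq:standard} finish the proof.
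\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:prec}]
All interpolation points lie in $[a,1]$, where $a=(rm)^{-2}$. In Newton's form,
\[
P_{\bm x}(x)=\ln z_0+\sum_{k=1}^K\ln[z_0,\dots,z_k]\prod_{l<k}(x-z_l).
\]
The $k$th divided difference equals $\pm1/(k\zeta^k)$ for some $\zeta\in[a,1]$. The coefficients of the $k$th product have absolute sum at most $2^k$. Hence $\sum_j|C_j|\le1/a+\sum_{k=1}^K(2/a)^k\le3(2/a)^K=A$.

The errors in the overlaps change $\beta\mathcal F_K$ by at most $\xi A$. So Eq.~\eqref{eq:opt} holds for the exact loss with $\beta\epsilon$ increased by $2\xi A$. If $\|\rho-\sigma\|_1\le\xi$, then $|\tr(H\rho)-\tr(H\sigma)|\le\xi\|H\|$ and $|\tr(\rho^k)-\tr(\sigma^k)|\le k\xi$. Replacing $\sigma$ by $\rho$ thus changes $\beta$ times the loss by at most $\xi[\beta\|H\|+(K+1)A]$. Adding both errors in the proof of Lemma~\ref{le:compare} gives the claim.
\end{proof}

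\subsection{Supplementary proof for Lemma~\ref{le:poly}}\label{app:poly}

We follow the degree-halving argument that Parissis used for oscillatory integrals~\cite[Sec.~4]{Parissis}. It includes a sublevel set estimate due to Vinogradov, whose short proof we reproduce.

\begin{proof}
Dividing $u$ by $M$, we may take $M=1$. Let $\chi(y)=\max\{0,\min\{|y|,2-|y|\}\}$. This function is $1$-Lipschitz, is at most $1$, equals $|y|$ on $[-1,1]$, and vanishes outside $[-2,2]$. Let $B(K)$ be the supremum of $\int_0^\infty\chi(u(x))\,dx/x$ over real polynomials of degree at most $K$ with $u(0)=0$. Then $B(0)=0$. We show that $B(K)\le B(\lfloor K/2\rfloor)+107$. This gives $B(K)\le107\log_2(2K)\le155\ln(2K)$, as required.

Write $u=\sum_ka_kx^k=u_-+u_+$, where $u_+$ contains the terms with $k>K/2$. We may assume $u_+\ne0$. The measure $dx/x$ is invariant under dilations, so we may also assume $\max_{k>K/2}|a_k|=1$. Then
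\[
\int_0^1\chi(u)\frac{dx}x\le\int_0^1\chi(u_-)\frac{dx}x+\int_0^1|u_+|\frac{dx}x\le B(\lfloor K/2\rfloor)+\sum_{K/2<k\le K}\frac1k\le B(\lfloor K/2\rfloor)+1 .
\]

For $R\in\{2,4,8,\dots\}$, let $G=\{t\in[0,1]:|u(Rt)|\le2\}$ and $g=|G|$. Then $\int_{R/2}^R\chi(u)\,dx/x\le2g$. Suppose $g>0$. Let $t_0=\min G$, and for $1\le j\le K$ let $t_j$ be the least $t$ with $|G\cap[0,t]|=jg/K$. These points lie in $G$ and satisfy $|t_i-t_j|\ge|i-j|g/K$. By Lagrange interpolation at these points, the coefficients of $t\mapsto u(Rt)$ have absolute sum at most
\[
2\sum_{j=0}^K\frac{2^K(K/g)^K}{j!\,(K-j)!}=\frac{2(4K/g)^K}{K!}\le2\Big(\frac{4e}g\Big)^K .
\]
One of these coefficients has modulus at least $R^{K/2}$. Hence $g\le8eR^{-1/2}$. Summing over $R$ gives $\int_1^\infty\chi(u)\,dx/x\le16e/(\sqrt2-1)<106$.
\end{proof}

\subsection{Supplementary proof for Lemma~\ref{le:twin}}\label{app:twin}

\begin{proof}
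\emph{Step 1: a stationary spectrum.}
Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\rho$. Consider the compact set of probability vectors $\lambda$ with $\lambda_i=\mu_i$ for $i\le J$ and $0\le\lambda_i\le\mu_J$ for $i>J$. For a positive integer $N$, let $\lambda=\lambda^{(N)}$ minimize
\[
G_N(\lambda)=-\sum_i\lambda_i\ln p_i+N\sum_{k=2}^{K+1}\Big(\sum_i\lambda_i^k-\sum_i\mu_i^k\Big)^2
\]
on this set. Sorting the entries with $i>J$ in decreasing order does not increase $G_N$. We may therefore assume that $\lambda$ is nonincreasing.

Call $i$ \emph{free} if $i>J$ and $0<\lambda_i<\mu_J$. Weight can be moved in either direction between two free indices, so $\partial G_N/\partial\lambda_i$ is the same for all of them. Consequently there is a real polynomial $q$ of degree at most $K$ with
\begin{equation}\label{eq:stat}
q(\lambda_i)=\ln p_i\qquad\text{for every free }i .
\end{equation}

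\emph{Step 2: few eigenvalues are accurate.}
Put $y_i=\ln(\lambda_i/p_i)\in[-\infty,\infty)$ and fix $t>0$. We cover by intervals the numbers $\ln p_i$ with $i>J$ and $|y_i|\le t$. Such an index has $\lambda_i>0$. Those with $\lambda_i=\mu_J$ are covered by one interval of length $2t$. The others are free.

Let $u(x)=xq'(x)$. If $\{x>0:u(x)>M\}$ has $\ell$ components, then $u-M$ has at least $2\ell-1$ positive roots counted with multiplicity, because $u(0)=0$. Hence $\ell\le m$. The same bound holds for $\{x>0:u(x)<-M\}$. The remaining set $\{x>0:|u(x)|\le M\}$ thus has at most $2m+1$ components. We group the free indices by the component that contains $\lambda_i$.
\begin{itemize}
\item Let $\lambda_i\ge\lambda_j$ lie in one component of $\{u>M\}$, with $|y_i|,|y_j|\le t$. Integrating $q'(x)>M/x$ and using Eq.~\eqref{eq:stat} gives
\[
0\le M\ln\frac{\lambda_i}{\lambda_j}\le\ln\frac{p_i}{p_j}\le\ln\frac{\lambda_i}{\lambda_j}+2t .
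\]
So $0\le\ln(p_i/p_j)\le2tM/(M-1)$. One interval of this length covers the contribution of the component.
\item On a component of $\{u<-M\}$, the polynomial $q$ is strictly decreasing. On the other hand, $\lambda_i>\lambda_j$ implies $i<j$ and so $p_i\ge p_j$. By Eq.~\eqref{eq:stat}, the component contains at most one free value of $\lambda_i$, and it contributes at most one point.
\item The images under $q$ of the components of $\{|u|\le M\}$ are intervals. By Lemma~\ref{le:poly}, their total length is at most $\int_{\{|u|\le M\}}|q'(x)|\,dx\le155M\ln(2K)$.
\end{itemize}
We have used at most $4m+2\le6K$ intervals. Since $2(m+1)\le K+3$, their total length is at most $(K+3)tM/(M-1)+155M\ln(2K)$. Now let $i$ be random with distribution $p$. The indices $i\le J$ have weight $w_J$. Equation~\eqref{eq:spread} and the condition on $\eta$ give
\begin{equation}\label{eq:small}
\Pr\big[|y_i|\le t\big]\le\tau+(1-\tau)\,t/\eta\qquad\text{for all }t>0 .
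\end{equation}

\emph{Step 3: distance from $p$.}
Let $Y=\min\{|y_i|,\eta\}$. By Eq.~\eqref{eq:small},
\[
\Ex Y^2=\int_0^\eta2t\Pr\big[|y_i|>t\big]\,dt\ge(1-\tau)\frac{\eta^2}3 .
\]
We also have $\psi(y_i)\ge e^{-\eta}Y^2/2$ and $|e^{y_i/2}-1|\ge e^{-\eta/2}Y/2$. Therefore
\begin{equation}\label{eq:classical}
\begin{aligned}
\sum_i\lambda_i\ln\frac{\lambda_i}{p_i}&=\Ex\,\psi(y_i)\ge(1-\tau)e^{-\eta}\frac{\eta^2}6,\\
1-\sum_i\sqrt{\lambda_ip_i}&=\frac12\,\Ex\big(e^{y_i/2}-1\big)^2\ge(1-\tau)e^{-\eta}\frac{\eta^2}{24}.
\end{aligned}
\end{equation}

\emph{Step 4: the twin.}
Let $\lambda^*$ be a limit point of $\lambda^{(N)}$ as $N\to\infty$. It is nonincreasing, and by continuity it satisfies the two bounds in Eq.~\eqref{eq:classical}. Both terms of $G_N$ are nonnegative, and $G_N(\lambda^{(N)})\le G_N(\mu)=-\sum_i\mu_i\ln p_i$. It follows that $\sum_i(\lambda_i^*)^k=\tr(\rho^k)$ for $k\le K+1$, and that
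\[
\sum_i\lambda_i^*E_i\le\sum_i\mu_iE_i\le\tr(H\rho)\le\tr(H)/d .
\]
The energies of the $d$ cyclic shifts of $\lambda^*$ average to $\tr(H)/d$. So the unitary orbit of $\sum_i\lambda_i^*\proj i$ contains a state of energy at most $\tr(H\rho)$ and a state of energy at least $\tr(H\rho)$. The orbit is connected, so it contains a state $\rho'$ with $\tr(H\rho')=\tr(H\rho)$. This state is a $K$-twin of $\rho$. Equations~\eqref{eq:align} and~\eqref{eq:classical} give Eq.~\eqref{eq:twin}.

Finally, $\lambda^*$ and $\mu$ agree in their first $J$ entries, and their other entries are at most $\mu_J\le1/J$. For $k>K+1$, both $\sum_{i>J}(\lambda_i^*)^k$ and $\sum_{i>J}\mu_i^k$ therefore lie in $[0,J^{-K}]$. This proves the bound on the higher overlaps.
\end{proof}

\subsection{Supplementary proof for Theorem~\ref{th:lower}}\label{app:lower}

\begin{proof}
By taking $c$ small, we may assume that $d$ in (a) and $n$ in (c) exceed any given absolute constant. We first treat states with $\tr(H\rho)\le\tr(H)/d$.

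\emph{Parts (a) and (b).}
Here $p_i=1/(i\Lambda)$, where $\Lambda=\sum_{i\le d}1/i\in[\ln d,1+\ln d]$. If an interval of length $\ell$ contains $\ln p_i$ exactly for $i_0\le i\le i_1$, then
\begin{equation}\label{eq:harm}
\sum_{i=i_0}^{i_1}\frac1i\le\frac1{i_0}+\ln\frac{i_1}{i_0}\le\frac1{i_0}+\ell .
\end{equation}
A union of at most $6K$ intervals is a disjoint union of at most $6K$ intervals, and these have distinct first indices $i_0$. So Eq.~\eqref{eq:spread} holds with $b=1+\ln(6K)$.

For (a), take $J=\lceil d^{1/4}\rceil$ and $M=2$. Then $w_J\le1/4+2/\ln d$. Since $\ln(2K)\le c\ln d$, we have $\tau\le1/2$ for small $c$. Lemma~\ref{le:twin} applies with $\eta=\min\{1,\ln d/(16K)\}$ and gives both claims.

For (b), take $J=1$ and $M=\sqrt{\ln d/\ln(2K)}$. Then $M\to\infty$ and $\tau\to0$. The largest admissible $\eta$ equals $(1-o(1))\ln d/K$, which tends to $0$. Equation~\eqref{eq:twin} gives the claim.

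\emph{Part (c).}
Put $a=2^{-n/2}$. In the Gibbs state, $\beta H$ is distributed as the sum of two independent variables. The first is binomial, with $n/2$ trials and success probability $1/(1+e)$, so its atoms have weight $O(n^{-1/2})$. The second takes each value in $a\mathbb Z\cap[0,1)$ with probability at most $ea$. In particular, $v=O(\sqrt n)$.

The sum determines both variables. So each point of $a\mathbb Z$ has weight at most $a/\Lambda$, where $\Lambda=c'\sqrt n$ for an absolute constant $c'>0$. A union $\Omega$ of at most $6K$ intervals contains at most $|\Omega|/a+6K$ points of any translate of $a\mathbb Z$. Hence Eq.~\eqref{eq:spread} holds with $b=6Ka$.

Take $J=1$ and $M=2$. If $\ln(2K)\le c\sqrt n$ and $c$ is small, then $b\le3$ and $\tau\le1/2$. Lemma~\ref{le:twin} with $\eta=\min\{1,\Lambda/(16K)\}$ gives the claim.

\emph{States of high energy.}
If $\tr(H\rho)>\tr(H)/d$, we take $\rho'=\rho$. It suffices to find a projector with probability at least $1/20$ in $\rho$ and probability $o(1)$ in $\rho_G$. Monotonicity of the fidelity under measurements then gives $F(\rho,\rho_G)\le\sqrt{19/20}+o(1)\le0.99$. Together with Eq.~\eqref{eq:standard}, this implies all the claimed bounds.

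In (a) and (b), $\beta H\le\ln d$ and $\beta\tr(H\rho)>\ln(d!)/d\ge\ln d-1$. By Markov's inequality, the event $\beta H\ge\ln d-2$ has probability at least $1/2$ in $\rho$. By Eq.~\eqref{eq:harm}, its Gibbs probability is at most $3/\ln d$.

In (c), $\beta H\le n$ and $\beta\tr(H\rho)>n/4$. So the event $\beta H\ge n/5$ has probability at least $1/20$ in $\rho$. In the Gibbs state, $\beta H$ has mean at most $0.14n+1$ and variance at most $n/4$. By Chebyshev's inequality, the event has Gibbs probability $O(1/n)$.
\end{proof}

\end{document}
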